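\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,bm,float}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\blamb}{\bm{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dens}{dens}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\square$\par\medskip}

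\begin{document}
\begin{frontmatter}
\title{The mean and covariance of the outlying eigenvalues determine a generic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A graph drawn from a stochastic block model with $c$ communities typically has $c$ adjacency eigenvalues outside the bulk. Their limiting mean and covariance consist of $c(c+3)/2$ numbers, one more than the number of parameters. We prove that, for every $c$ and for both sparse and dense graphs, these numbers determine all community sizes and edge densities of a generic model, and that they satisfy exactly one polynomial equation. Among sparse models with a constant cross-community density, we recover every model by explicit formulas. In general, genericity is needed as soon as $c\geq 3$. We also give a convergence rate for an estimator that sees only $c$ eigenvalues of each graph in a sample.
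\end{abstract}
\end{frontmatter}

%__________________________________________________________
\section{Introduction.}
%__________________________________________________________
A large graph is often summarized by a few extreme eigenvalues of its adjacency matrix. A set of graphs then becomes a cloud of points in $\R^c$, with a mean and a covariance matrix. Ferguson and Meyer \cite{FM22b} fit generative models to graph-valued data by matching these two moments. They observe that a stochastic block model cannot match both at will. The variance of a Bernoulli edge is a function of its mean, so the location and the scale of the eigenvalues are coupled. They regard this as a limitation and relax it by making the parameters random.

In this work we ask what the coupling reveals. Since the covariance cannot be chosen freely, it carries information about the model.
\begin{quote}
\emph{Do the location and scale of its $c$ outlying eigenvalues determine a stochastic block model with $c$ communities?}
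\end{quote}
A count of parameters leaves very little room. The mean and the covariance matrix have
\begin{equation}
D=c+\frac{c(c+1)}{2}
\end{equation}
entries. The model has $c(c+1)/2$ edge densities and $c-1$ free community sizes, for a total of $D-1$.

We show that the answer is yes for generic models. Two ideas are involved. (1) When the first eigenvalue dominates the others, the covariance matrix is essentially the entrywise square of a matrix that encodes the model, so only signs are lost. (2) The one spare equation, which says that the community sizes add up to one, restores the signs and also excludes every other solution. Algebraic geometry then carries the conclusion from this regime to the whole parameter space.

%__________________________________________________________
\section{State of the Art.}
%__________________________________________________________
The forward problem is well understood. F\"uredi and Koml\'os \cite{FK81} proved that the largest eigenvalue of a dense \ER\ graph is asymptotically normal. Tang \cite{T18} obtained the joint limit of the outliers for dense block models. Chakrabarty, Chakraborty and Hazra \cite{CCH20} treated non-negative definite kernels of finite rank, both sparse and dense. These works compute the covariance from the model and do not invert the formula. When community labels are redrawn for each graph, there is a further and usually larger source of fluctuation \cite{A26,KG00}. As in \cite{CCH20,FM22b}, we keep the community sizes fixed.

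The information in the mean alone is also known. Hladk\'y, I\v{l}kovi\v{c}, Le\'on and Shu \cite{HILS26} show that two kernels have the same spectrum exactly when they have the same cycle densities. Ferguson and Meyer \cite{FM22a} use this freedom to fix the community sizes in advance when they match a Fr\'echet mean. In \cite{FM22b} the sizes are either set to $1/c$ or estimated from eigenvectors, and the covariances between different eigenvalues of a block model are absorbed into an error term. We will see that those covariances contain the sizes.

Block models are known to be identifiable from richer data. Allman, Matias and Rhodes \cite{AMR11} use the law of the labelled graph, Bickel, Chen and Levina \cite{BCL11} use subgraph counts, and spectral clustering uses eigenvectors \cite{LR15}. Such methods remain preferable when the adjacency matrices are available. Our question concerns what survives once each graph has been reduced to $c$ numbers, and we know of no earlier identifiability theorem for these data.

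Three ideas in the proofs are borrowed. Reading weights from the eigenvectors of a multiplication operator goes back to Golub and Welsch \cite{GW69}. The last step of Alg.~\ref{alg:inv} is a rank-one modification of a diagonal matrix, as in \cite{G73}. The principle that generic non-uniqueness forces a tangency is familiar from secant varieties and tensor decompositions \cite{CC02}.

%__________________________________________________________
\section{Main Contributions.}
%__________________________________________________________
Our main result, Theorem~\ref{thm:main}, states that a generic block model is determined, stably, by the location and scale of its outliers. The mean gives the densities of cycles. Together with the covariance it gives the density of every subgraph, by a rational formula.

Theorem~\ref{thm:coupling} describes the coupling observed in \cite{FM22b}: it is a single irreducible equation, and one additional community removes it. Theorem~\ref{thm:constq} inverts the moments, with no exceptional case, within the class of block models used in \cite{FM22b}. Theorem~\ref{thm:est} gives a rate for estimation from a sample of spectra. Its proof includes the convergence of second moments that is assumed in \cite{FM22b}. Finally, Theorem~\ref{thm:curve} exhibits a curve of different models with the same location and scale.

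%__________________________________________________________
\section{Notations.}
%__________________________________________________________
We fix $c\geq2$ and write $[c]=\{1,\dots,c\}$. The standard basis vectors are $e_1,\dots,e_c$. The entrywise product of matrices is $X\circ Y$, and $X^{\circ2}=X\circ X$. The letter $K$ denotes a constant that may depend on the model, but not on the graph size $n$ or the sample size $N$.

\subsection{Stochastic Block Models}
A \emph{model} $\pi=(F,\bs)$ consists of a symmetric matrix $F\in[0,1]^{c\times c}$ of edge densities and a vector $\bs$ of positive community sizes with $\sum_a s_a=1$. For functions $g,g'$ on $[c]$ we set
\begin{equation}
\ip{g}{g'}=\sum_a s_a g(a)g'(a),\qquad (Lg)(a)=\sum_b F_{ab}s_b\,g(b).
\end{equation}
The operator $L$ is self-adjoint. We denote its eigenvalues by $\theta_1\geq\dots\geq\theta_c$ and its orthonormal eigenfunctions by $r_1,\dots,r_c$, so that
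\begin{equation}\label{eq:F}
F_{ab}=\sum_k\theta_k r_k(a)r_k(b).
\end{equation}

\begin{Definition}
$\cP_c$ is the set of models whose eigenvalues are distinct and non-zero. It has dimension $D-1$. A statement holds for \emph{generic} $\pi$ if it holds outside a semialgebraic subset of $\cP_c$ of dimension at most $D-2$.
\end{Definition}
The exceptional set is therefore nowhere dense and of measure zero. Two models are \emph{isomorphic} if they differ by a relabelling of the communities. We write $\delta(\pi,\pi')$ for the Euclidean distance between the parameters, minimized over relabellings. The density of a simple graph $G_0=(V_0,E_0)$ in $\pi$ is
\begin{equation}
\dens(G_0,\pi)=\sum_{a:V_0\to[c]}\ \prod_{v\in V_0}s_{a(v)}\prod_{vw\in E_0}F_{a(v)a(w)}.
\end{equation}

\subsection{Random Graphs and Their Moments}
To sample a graph from $\pi\in\cP_c$, we split $n$ vertices into deterministic communities of sizes $n_a=ns_a+\cO(1)$. Distinct vertices in communities $a$ and $b$ are joined independently with probability $\omega_nF_{ab}$, where
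\begin{equation}\label{eq:regime}
n^{-2/3}\leq\omega_n\leq1,\qquad \omega_n\to\omega\in[0,1].
\end{equation}
The sparse case $\omega=0$ is the setting of \cite{FM22b}. For the adjacency matrix $A$, the vector $\blamb(A)\in\R^c$ lists the $c$ eigenvalues of largest modulus in decreasing order. When $F$ is positive definite one may take the $c$ largest eigenvalues instead, as in \cite{FM22b}, with no change to the proofs.

\begin{Definition}
The \emph{location--scale map} is $\Psi_\omega(\pi)=(\bth,\Sigma)\in\R^D$, where
\begin{equation}\label{eq:Sigma}
\Sigma_{ij}=2\sum_{a,b}s_as_b\,r_i(a)r_j(a)\,r_i(b)r_j(b)\,F_{ab}(1-\omega F_{ab}).
\end{equation}
\end{Definition}
The vector $\bth$ is the limit of $\E\blamb(A)/(n\omega_n)$, and $\Sigma$ is the limit of $\Cov(\blamb(A))/\omega_n$; see Proposition~\ref{prop:moments}. Formula \eqref{eq:Sigma} is the covariance in the central limit theorem of \cite[Theorem 2.3]{CCH20}.

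%__________________________________________________________
\section{Recovering a block model from location and scale}
%__________________________________________________________
\subsection{Generic models}

\begin{theorem}\label{thm:main}
Let $c\geq2$ and $\omega\in[0,1]$.
\begin{enumerate}
\item[(i)] For generic $\pi\in\cP_c$ there is a constant $K$ such that
\begin{equation}\label{eq:lip}
\delta(\pi,\pi')\leq K\,\|\Psi_\omega(\pi)-\Psi_\omega(\pi')\|\qquad\text{for every }\pi'\in\cP_c .
\end{equation}
In particular, every model in $\cP_c$ with the same location and scale is isomorphic to $\pi$.
\item[(ii)] For each simple graph $G_0$ there is a rational function $\rho$ such that $\dens(G_0,\pi)=\rho(\bth,\Sigma)$ for generic $\pi$.
\end{enumerate}
\end{theorem}
The proof is in \ref{app:main}. We encode the model by $\bth$ and by the matrix $X$ of multiplication by $r_1$ in the basis $(r_i)$. The sum of the community sizes is then $(X^{-2})_{11}$. If $\omega\theta_1$ and the ratios $\theta_k/\theta_1$, $k\geq2$, tend to zero with $X$ fixed, then $\Sigma/(2\theta_1)$ tends to $X^{\circ2}$. The difficulty is that a competing model might escape to infinity in this limit. We show that this would produce a straight line in a level set of the function $X^{\circ2}\mapsto(X^{-2})_{11}$, and that no such line passes through a general point.

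\begin{Remark}
The coupling is what makes the theorem true. If the edge variance $F_{ab}(1-\omega F_{ab})$ in \eqref{eq:Sigma} were a constant, $\Sigma$ would be a multiple of the identity. All $c$ eigenvalues are needed, since the moments of $c-1$ of them have only $D-c-1$ entries.
\end{Remark}

\subsection{The coupling is one equation}

\begin{theorem}\label{thm:coupling}
Let $c\geq2$ and $\omega\in[0,1]$.
\begin{enumerate}
\item[(i)] The polynomials in $(\bth,\Sigma)$ that vanish on $\Psi_\omega(\cP_c)$ are the multiples of one irreducible polynomial.
\item[(ii)] Allow one additional community, of any size, consisting of isolated vertices. Then there is a non-empty open set of pairs $(\bth,\Sigma)\in\R^D$, each of which is attained by at least $2^{(c-1)(c-2)/2}$ non-isomorphic models.
\end{enumerate}
\end{theorem}
The proof is in \ref{app:main}. Part (ii) shows that, for $c\geq3$, uniqueness in Theorem~\ref{thm:main} really depends on the spare equation $\sum_a s_a=1$.

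\subsection{Constant cross-community density}
The block models of \cite{FM22b} have $F_{aa}=p_a$ and $F_{ab}=q$ for all $a\neq b$. For $c\geq3$ they form a subset of lower dimension, about which Theorem~\ref{thm:main} says nothing. They can be treated directly.

\begin{theorem}\label{thm:constq}
Let $\omega=0$. If $\pi\in\cP_c$ has constant cross-community density $q$, and $u_i=\ip{r_i}{1}$, then
\begin{equation}\label{eq:offdiag}
\Sigma_{ij}=\frac{2q^2\,(\theta_ju_i^2+\theta_iu_j^2)}{(\theta_i-\theta_j)^2},\qquad i\neq j.
\end{equation}
Any two models in $\cP_c$ that have constant cross-community densities and the same $(\bth,\Sigma)$ are isomorphic. In particular, every model in $\cP_2$ is determined by $(\bth,\Sigma)$.
\end{theorem}
The proof is in \ref{app:constq}. For $c\geq3$ it yields the following procedure.

\begin{algorithm}[H]
\caption{Recovery of $(p_a)$, $q$ and $\bs$ from location and scale}\label{alg:inv}
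\begin{algorithmic}[1]
\Require $(\bth,\Sigma)=\Psi_0(\pi)$ for a model with constant cross-community density and $c\geq3$.
\State For $i\neq j$, set $b_{ij}=(\theta_i-\theta_j)^2\,\Sigma_{ij}/(2\theta_i\theta_j)$.
\State For each $i$, set $y_i=(b_{ij}+b_{ik}-b_{jk})/2$, where $i,j,k$ are distinct.
\State Set $q=(\sum_i\theta_iy_i)^{1/2}$. If $q=0$, return $p_i=\Sigma_{ii}/2$ and $s_i=\theta_i/p_i$.
\State Set $u_i=\sqrt{\theta_iy_i}/q$.
\State Compute the eigenvalues $\gamma_a$ and unit eigenvectors $w_a$ of $\diag(\bth)-q\,uu^T$.
\State Set $s_a=(u^Tw_a)^2$ if $\gamma_a$ is simple. For a double eigenvalue, use \eqref{eq:double}.
\State Return $q$, $\bs$ and $p_a=q+\gamma_a/s_a$.
\end{algorithmic}
\end{algorithm}

%__________________________________________________________
\section{Estimation from the sample moments}
%__________________________________________________________
Let $A^{(1)},\dots,A^{(N)}$ be independent graphs sampled from $\pi$, with $N\geq2$. Let $\bar\blamb$ and $\hat\Sigma$ be the sample mean and the unbiased sample covariance of the vectors $\blamb(A^{(k)})$. Only the product $\omega_nF$ affects the graphs, so we treat the normalization $\omega_n$ as known and set
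\begin{equation}
\hat\psi=\Big(\frac{\bar\blamb}{n\omega_n},\ \frac{\hat\Sigma}{\omega_n}\Big).
\end{equation}

\begin{Proposition}\label{prop:moments}
Assume \eqref{eq:regime}. For every $\pi\in\cP_c$ and all large $n$,
\begin{equation}
\|\E\hat\psi-\Psi_{\omega_n}(\pi)\|\leq \frac{K}{\sqrt{n\omega_n}},\qquad
\E\|\hat\psi-\Psi_{\omega_n}(\pi)\|\leq K\Big(\frac1{\sqrt N}+\frac1{\sqrt{n\omega_n}}\Big).
\end{equation}
\end{Proposition}

\begin{theorem}\label{thm:est}
Assume \eqref{eq:regime}. Let $\hat\pi$ be a measurable choice of a model that minimizes $\|\Psi_{\omega_n}(\cdot)-\hat\psi\|$ over $\cP_c$ to within $1/n$. For generic $\pi$ and all large $n$,
\begin{equation}
\E\,\delta(\hat\pi,\pi)\leq K\Big(\frac1{\sqrt N}+\frac1{\sqrt{n\omega_n}}\Big).
\end{equation}
\end{theorem}
Both proofs are in \ref{app:est}.

%__________________________________________________________
\section{Examples}
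%__________________________________________________________
Throughout this section $\omega=0$, so multiplying $F$ by a constant multiplies $(\bth,\Sigma)$ by the same constant. All computations are exact.

\subsection{Recoverability}
We measure densities in units of $1/50$. Suppose that $\bth=(6,4,2)$ and $(\Sigma_{12},\Sigma_{13},\Sigma_{23})=(18,\frac94,\frac92)$. Alg.~\ref{alg:inv} gives $y=(\frac{15}{16},\frac9{16},\frac9{16})$, then $q=3$, $(u_i^2)=(\frac58,\frac14,\frac18)$ and $\gamma=(5,3,1)$. The model has $\bs=(\frac18,\frac14,\frac58)$ and $(p_a)=(43,15,\frac{23}5)$. The variances $\Sigma_{ii}$ were not used.

\subsection{Models that the moments do not separate}
We now measure densities in units of $1/20$. The two models
\begin{equation}\label{eq:twins}
F=\begin{bmatrix}19&9&4\\9&19&4\\4&4&19\end{bmatrix},\ \ \bs=\Big(\frac3{10},\frac3{10},\frac25\Big),
\qquad
F'=\begin{bmatrix}19&3&7\\3&19&7\\7&7&19\end{bmatrix},\ \ \bs'=\Big(\frac38,\frac38,\frac14\Big)
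\end{equation}
both have
\begin{equation}\label{eq:twinmoments}
\bth=(10,6,3),\qquad \Sigma=2\begin{bmatrix}10&6&3\\6&11&2\\3&2&14\end{bmatrix}.
\end{equation}
They belong to a continuous family.

\begin{theorem}\label{thm:curve}
For every $c\geq3$ there is a curve of pairwise non-isomorphic models in $\cP_c$, all with $F$ positive definite, on which $\Psi_0$ is constant.
\end{theorem}
The proof, which also verifies \eqref{eq:twinmoments}, is in \ref{app:constq}.

%__________________________________________________________
\section{Conclusions}
%__________________________________________________________
The dependence between location and scale restricts which data a block model can fit. The same dependence makes the first two moments of $c$ eigenvalues a complete description of a generic model. In particular, the community sizes stop being a free choice once the covariance is matched as well as the mean.

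Several questions remain. We do not describe the exceptional set for $c\geq3$, and the constant in \eqref{eq:lip} is not explicit. Outside the class of Theorem~\ref{thm:constq}, we prove that rational inversion formulas exist but give no efficient way to find them. We also do not treat random community labels, for which the covariance has a different form.

\newpage
\appendix
\begin{center}\textbf{Appendix}\end{center}

\ref{app:classic} lists the classical results that we use. \ref{app:coord} introduces coordinates on the set of models. \ref{app:unique} proves uniqueness in these coordinates and is the core of the argument. \ref{app:main} deduces Theorems~\ref{thm:main} and~\ref{thm:coupling}. \ref{app:constq} contains the explicit computations, and \ref{app:est} the probabilistic estimates.

%__________________________________________________________
\section{Classical results}\label{app:classic}
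%__________________________________________________________
Besides Sard's theorem and the inequalities of Weyl and Davis--Kahan \cite{SS90}, we use the following facts.
\begin{enumerate}
\item[(F1)] \cite{BCR98} A semialgebraic map does not increase dimension, and it preserves dimension if its fibres are finite. Taking closures preserves dimension. A semialgebraic map on a set of dimension at most $m$ is continuous at every point outside a semialgebraic subset of dimension at most $m-1$.
\item[(F2)] \cite{H92} The image of a constructible set under a morphism of complex varieties is constructible. A Zariski dense constructible subset of an irreducible variety contains a non-empty Zariski open set.
\item[(F3)] \cite{H92} Let $\phi$ be a morphism from an irreducible complex variety to $\C^m$, and let $\tau$ be a regular function that is constant on each fibre of $\phi$. Then $\tau=(P/Q)\circ\phi$ for polynomials $P,Q$ with $Q\circ\phi\not\equiv0$. This is the fact that a generically one-to-one map is birational, applied to the projection from the image of $(\phi,\tau)$ to the image of $\phi$.
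\item[(F4)] \cite[Theorem 5.2]{LR15} If a graph on $n$ vertices has independent edges of probability at most $d/n$, with $d\geq\log n$, then $\|A-\E A\|\leq K\sqrt d$ with probability at least $1-n^{-5}$.
\item[(F5)] (Efron--Stein \cite{BLM13}) If $R$ is a function of independent Bernoulli$(p_e)$ variables, then $\Var R\leq\sum_ep_e(1-p_e)\,\E(\nabla_eR)^2$. Here $\nabla_eR$ is the change in $R$ when variable $e$ goes from $0$ to $1$.
\end{enumerate}

%__________________________________________________________
\section{Coordinates}\label{app:coord}
%__________________________________________________________
Let $\cX$ be the set of invertible complex symmetric $c\times c$ matrices $X$ for which $e_1,Xe_1,\dots,X^{c-1}e_1$ is a basis. It is Zariski open and non-empty. For $X\in\cX$, let $T_k=T_k(X)$ be the unique matrix that is a polynomial in $X$ and satisfies
\[
T_ke_1=Xe_k .
\]
It is symmetric, its entries are regular functions on $\cX$, and $T_1=X$. For $z=(t,\vartheta_2,\dots,\vartheta_c)\in\C^c$, with the convention $\vartheta_1=1$, define
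\begin{equation}\label{eq:Gamma}
\Gamma(z,X)=\sum_k\vartheta_k\,T_k^{\circ2}-\omega t\sum_{k,l}\vartheta_k\vartheta_l\,(T_kT_l)^{\circ2},
\qquad h(X)=e_1^TX^{-2}e_1,
\end{equation}
and put $\Phi(z,X)=(z,\Gamma(z,X))$. Since $\Gamma(0,X)=X^{\circ2}$, the differential of $\Phi$ is invertible at $(0,X)$ whenever $X$ has no zero entry.

There are two symmetries. A \emph{sign pattern} is a symmetric matrix $E$ with entries $\pm1$. It is \emph{trivial} if $E=\pm\varepsilon\varepsilon^T$ for some $\varepsilon\in\{\pm1\}^c$. We call $X$ and $E\circ X$ \emph{equivalent} when $E$ is trivial. With $\Delta=\diag(\varepsilon)$ and $\varepsilon_1=1$ we have $T_k(\pm\Delta X\Delta)=\pm\varepsilon_k\Delta T_k(X)\Delta$. Hence equivalent matrices have the same $\Gamma$ and the same $h$. The second symmetry is the \emph{scaling}
\begin{equation}\label{eq:scaling}
(t,\vartheta,X)\mapsto(\alpha^{-2}t,\vartheta,\alpha X),\qquad\alpha\in\C\setminus\{0\}.
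\end{equation}
It multiplies $T_k$ by $\alpha$, $\Gamma$ by $\alpha^2$ and $h$ by $\alpha^{-2}$.

In the next lemma, a \emph{pair} $(F,\bs)$ consists of any real symmetric $F$ and any positive $\bs$ for which $L$ has distinct eigenvalues and $\theta_1>0$. Every model in $\cP_c$ is a pair. A pair is \emph{separated} if the values of $r_1$ are distinct and non-zero. Its \emph{coordinates} are
\[
z=(\theta_1,\theta_2/\theta_1,\dots,\theta_c/\theta_1),\qquad X_{ij}=\ip{r_1r_i}{r_j}.
\]
Replacing each $r_i$ by $\varepsilon_ir_i$ replaces $X$ by $(\varepsilon_1\varepsilon\varepsilon^T)\circ X$. The choices of signs therefore give exactly one equivalence class of matrices.

\begin{Lemma}\label{lem:coord}
The coordinates of a separated pair satisfy $X\in\cX$ and
\begin{equation}
\Sigma=2t\,\Gamma(z,X),\qquad \sum_as_a=h(X).
\end{equation}
Conversely, every real $(z,X)$ with $X\in\cX$, $t>0$ and $1>\vartheta_2>\dots>\vartheta_c$ comes from a separated pair. This pair is unique up to relabelling, and locally it depends smoothly on $(z,X)$.
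\end{Lemma}
\begin{proofof}{Lemma~\ref{lem:coord}}
The matrix $V_{ai}=\sqrt{s_a}\,r_i(a)$ is orthogonal, and $X=V^T\diag(r_1)V$ is the matrix of multiplication by $r_1$ in the basis $(r_i)$. Its eigenvalues are distinct and non-zero. Its eigenvectors, the rows of $V$, have non-zero first entries. Thus $X\in\cX$.

By interpolation, $r_k$ is a polynomial in $r_1$. Since $r_kr_1=r_1r_k$, multiplication by $r_k$ has matrix $T_k$. Therefore $(T_k)_{ij}=\ip{r_ir_j}{r_k}$ and $(T_kT_l)_{ij}=\ip{r_ir_j}{r_kr_l}$. Substituting \eqref{eq:F} in \eqref{eq:Sigma} gives $\Sigma=2t\Gamma$. The constant function $1$ has coordinate vector $X^{-1}e_1$, so $\sum_as_a=\ip11=h(X)$.

For the converse, write $X=V^T\diag(\mu)V$ with $V$ orthogonal. Because $X\in\cX$, the $\mu_a$ are distinct and non-zero, and $V_{a1}\neq0$. Choose the signs of the rows so that $V_{a1}/\mu_a>0$. Then $V$ is unique up to the order of its rows, and locally smooth in $X$. A pair with coordinates $(z,X)$ must be given by
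\[
\sqrt{s_a}=V_{a1}/\mu_a,\qquad r_k(a)=V_{ak}/\sqrt{s_a},\qquad F_{ab}=t\sum_k\vartheta_kr_k(a)r_k(b),
\]
and these formulas do define such a pair.
\end{proofof}

\begin{Lemma}\label{lem:generic}
Let $\cZ$ be a proper Zariski closed subset of $\C^c\times\cX$ that is invariant under equivalence and scaling. A generic model is separated and has coordinates outside $\cZ$.
\end{Lemma}
\begin{proofof}{Lemma~\ref{lem:generic}}
The models with $0<F_{ab}<1$ for all $a,b$ form a connected manifold. On it, by Perron--Frobenius, $r_1$ can be chosen positive and real analytic. For $a\neq b$ the function $r_1(a)-r_1(b)$ is not identically zero, as a rank-one $F$ shows. The semialgebraic set of non-separated models thus has empty interior in $\cP_c$, and so has dimension at most $D-2$.

The real points of $\cZ$ form a set $\cZ_\R$ of dimension at most $D-1$. Scaling by $\alpha>0$ maps $(0,\infty)\times(\cZ_\R\cap\{h=1\})$ injectively into $\cZ_\R$. Hence $\cZ_\R\cap\{h=1\}$ has dimension at most $D-2$. By Lemma~\ref{lem:coord}, separated models have $h=1$, and only finitely many have given coordinates. The claim follows from (F1).
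\end{proofof}

%__________________________________________________________
\section{Uniqueness in coordinates}\label{app:unique}
%__________________________________________________________
We call $X'\in\cX$ a \emph{partner} of $(z,X)$ if $X'$ is not equivalent to $X$ and
\[
\Gamma(z,X')=\Gamma(z,X),\qquad h(X')=h(X).
\]

\begin{Proposition}\label{prop:unique}
The points of $\C^c\times\cX$ that have a partner lie in a proper Zariski closed subset.
\end{Proposition}
We first prove two lemmas about $h$, which is defined for every invertible matrix.

\subsection{The function $h$ detects signs and is constant on no line}

\begin{Lemma}\label{lem:signs}
If $h(E\circ X)=h(X)$ as rational functions of $X$, then the sign pattern $E$ is trivial.
\end{Lemma}
\begin{proofof}{Lemma~\ref{lem:signs}}
Let $j\geq2$, and let $X$ agree with the identity outside the block indexed by $\{1,j\}$. Then
\begin{equation}\label{eq:h2}
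h(X)=\frac{X_{jj}^2+X_{1j}^2}{(X_{11}X_{jj}-X_{1j}^2)^2},
\end{equation}
which forces $E_{jj}=E_{11}$. After multiplying $E$ by a trivial pattern, we may assume that its diagonal and its first row equal $+1$. Now let $2\leq j<k$, and let $X$ agree with the identity outside the block
\[
\begin{bmatrix}1&1&1\\1&0&x\\1&x&0\end{bmatrix}
\]
indexed by $\{1,j,k\}$. Then $h(X)=(x^2+2)/(2-x)^2$, which is not even in $x$. Hence $E_{jk}=1$.
\end{proofof}

\begin{Lemma}\label{lem:lines}
There is $X_0\in\cX$, with no zero entry, that has the following properties.
\begin{enumerate}
\item[(a)] For every sign pattern $E$ we have $E\circ X_0\in\cX$, and $h(E\circ X_0)\neq h(X_0)$ unless $E$ is trivial.
\item[(b)] Let $H_0$ be the holomorphic germ at $C_0=X_0^{\circ2}$ defined by $H_0(X^{\circ2})=h(X)$ for $X$ near $X_0$. For no symmetric $B\neq0$ is $\zeta\mapsto H_0(C_0+\zeta B)$ constant near $0$.
\end{enumerate}
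\end{Lemma}
\begin{proofof}{Lemma~\ref{lem:lines}}
For $U\subset[c]$, the \emph{cut} $\partial U$ is the set of positions $(i,j)$ with exactly one index in $U$. For $u$ near $1$, let $X_{U,u}$ be $X$ with its entries in $\partial U$ multiplied by $\sqrt u$. When $\partial U\neq\emptyset$, consider the rational function
\[
\kappa_U(X)=\frac{d^2}{du^2}\,\frac1{h(X_{U,u})}\,\Big|_{u=1}.
\]
It is not identically zero. Indeed, choose $(1,j)\in\partial U$ and take $X_{11}=0$ and $X_{1j}=X_{jj}=1$ in \eqref{eq:h2}. Then $1/h(X_{U,u})=u^2/(1+u)$, so $\kappa_U=1/4$. By this and Lemma~\ref{lem:signs}, any $X_0$ outside finitely many hypersurfaces has no zero entry, satisfies (a), and has $h(X_0)\neq0$ and $\kappa_U(X_0)\neq0$ for all non-empty cuts. We fix such an $X_0$.

Suppose that (b) fails for some $B\neq0$, and put $\beta_{ij}=B_{ij}/(C_0)_{ij}$. The matrix with entries $X(\zeta)_{ij}=(X_0)_{ij}\sqrt{1+\beta_{ij}\zeta}$ satisfies $h(X(\zeta))=h(X_0)$ near $0$, that is,
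\begin{equation}\label{eq:mono}
e_1^T\adj(X(\zeta))^2e_1=h(X_0)\,(\det X(\zeta))^2 .
\end{equation}
Let $\beta$ be a non-zero value among the $\beta_{ij}$, and let $I_\beta$ be the set of positions where it occurs. Continue \eqref{eq:mono} analytically along a loop based at $0$ that winds once around $-1/\beta$ and around no other branch point. This changes the signs of the entries in $I_\beta$ and of no others. Evaluating at $\zeta=0$ and using (a), we find that this sign change is trivial. So $I_\beta$ is a cut or the complement of a cut.

The sets $I_\beta$ are non-empty and disjoint. At most one is the complement of a cut, because such a complement contains the diagonal. Suppose that one of them is a cut $\partial U$. It forms a connected graph on $[c]$. Hence a cut disjoint from $\partial U$ is empty, and a cut containing $\partial U$ equals $\partial U$. The only other possible set $I_\beta$ is then the complement of $\partial U$. In all cases there are $U$, $\beta$ and $\beta'$ such that $\beta_{ij}=\beta'$ on $\partial U$ and $\beta_{ij}=\beta$ elsewhere, where now $\beta$ or $\beta'$ may be zero.

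If all the $\beta_{ij}$ equal $\beta$, then $\beta\neq0$ and $h(X(\zeta))=h(X_0)/(1+\beta\zeta)$ is not constant. Otherwise $\partial U\neq\emptyset$ and $\beta\neq\beta'$. Then $u=(1+\beta'\zeta)/(1+\beta\zeta)$ ranges over a neighbourhood of $1$, and $X(\zeta)=\sqrt{1+\beta\zeta}\,(X_0)_{U,u}$. It follows that
\[
\frac1{h((X_0)_{U,u})}=\frac1{h(X_0)(1+\beta\zeta)}=\frac{\beta'-\beta u}{(\beta'-\beta)\,h(X_0)} .
\]
The right side is affine in $u$, which contradicts $\kappa_U(X_0)\neq0$.
\end{proofof}

\subsection{Proof of Proposition~\ref{prop:unique}}
Take $X_0$ from Lemma~\ref{lem:lines}. The map $\Phi$ sends a neighbourhood $O$ of $(0,X_0)$ biholomorphically onto an open ball $\Omega$ centred at $y_0=(0,C_0)$. Define $H$ on $\Omega$ by $H(\Phi(z,X))=h(X)$ for $(z,X)\in O$. Then $H(0,\cdot)=H_0$ near $C_0$. The proof has four steps.

\medskip\noindent\textbf{Step 1: lines in the level sets of $H$ have bounded slope.}
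We claim that there are a smaller ball $\Omega'$ centred at $y_0$ and a number $\Lambda$ such that, for all $y\in\Omega'$, $k\in[c]$ and symmetric $B$,
\begin{equation}\label{eq:slope}
\zeta\mapsto H\big(y+\zeta(e_k,B)\big)\text{ is constant near }0\quad\Longrightarrow\quad\|B\|\leq\Lambda .
\end{equation}
Otherwise there are such lines with $y_\nu\to y_0$ and $\|B_\nu\|\to\infty$. Along a subsequence, their unit direction vectors converge to some $(0,B)$ with $B\neq0$. By the identity theorem, $H$ is constant on a disc of fixed radius about $y_\nu$ in each line. In the limit $H_0(C_0+\zeta B)$ is constant, against Lemma~\ref{lem:lines}(b).

\medskip\noindent\textbf{Step 2: a partner keeps $H$ constant when $z$ moves.}
Suppose that the proposition is false. The set of points with a partner is constructible and Zariski dense. By (F2), almost every point has a partner.

Cover the regular points of $\Phi$ by countably many open sets $O_m$, each mapped biholomorphically onto a ball $\Omega_m$. Define $H_m$ on $\Omega_m$ in the same way as $H$. On the convex set $\Omega\cap\Omega_m$, the function $H-H_m$ either vanishes identically or has a null zero set. Let $\mathcal N$ be the union of these null zero sets and of the critical values of $\Phi$. By Sard's theorem, $\mathcal N$ is null.

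We can therefore choose points $(z_\nu,X_\nu)\in O$ converging to $(0,X_0)$, with partners $X'_\nu$, such that $y_\nu=\Phi(z_\nu,X_\nu)\notin\mathcal N$. The point $(z_\nu,X_\nu')$ is also mapped to $y_\nu$, so it is regular and lies in some $O_m$. We have $H_m(y_\nu)=h(X'_\nu)=H(y_\nu)$. Since $y_\nu\notin\mathcal N$, this forces $H_m=H$ near $y_\nu$. Consequently
\begin{equation}\label{eq:leaf}
H(\Phi(z,X'_\nu))=h(X'_\nu)
\end{equation}
for all $z$ near $z_\nu$. By the identity theorem, \eqref{eq:leaf} holds on the connected component $W_\nu$ of the open set $\{z:\Phi(z,X'_\nu)\in\Omega\}$ that contains $z_\nu$.

\medskip\noindent\textbf{Step 3: the partners stay bounded.}
Write $z_\nu=(t_\nu,\vartheta_\nu)$. By \eqref{eq:Gamma}, $\Gamma(z,X'_\nu)$ is affine in $t$. Varying $t$ alone thus traces a line through $y_\nu$, on which $H$ is locally constant by \eqref{eq:leaf}. For large $\nu$, its slope is at most $\Lambda$ by \eqref{eq:slope}. Since $t_\nu\to0$, we may move along this line from $t=t_\nu$ to $t=0$ without leaving $\Omega'$. Hence $z'_\nu=(0,\vartheta_\nu)$ belongs to $W_\nu$, and $\Phi(z'_\nu,X'_\nu)\to y_0$.

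On the hyperplane $t=0$, the matrix $\Gamma(z,X'_\nu)$ is affine in each $\vartheta_k$, $k\geq2$, with slope $T_k(X'_\nu)^{\circ2}$. Applying \eqref{eq:leaf} and \eqref{eq:slope} at $z'_\nu$ gives $\|T_k(X'_\nu)^{\circ2}\|\leq\Lambda$. Therefore
\begin{equation}\label{eq:squares}
(X'_\nu)^{\circ2}=\Gamma(z'_\nu,X'_\nu)-\sum_{k\geq2}\vartheta_{\nu,k}\,T_k(X'_\nu)^{\circ2}\longrightarrow X_0^{\circ2}.
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
By \eqref{eq:squares}, a subsequence of $X'_\nu$ converges to $E\circ X_0$ for some sign pattern $E$. Passing to the limit in $h(X'_\nu)=h(X_\nu)$ and using Lemma~\ref{lem:lines}(a), we see that $E$ is trivial. For large $\nu$ the points $(z_\nu,E\circ X'_\nu)$ and $(z_\nu,X_\nu)$ both lie in $O$ and have the same image under $\Phi$. They are therefore equal. So $X'_\nu$ is equivalent to $X_\nu$, a contradiction. \hfill$\square$

%__________________________________________________________
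\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:coupling}}\label{app:main}
%__________________________________________________________
We write $\Psi=\Psi_\omega$, which is a continuous semialgebraic map. Let $\cZ$ be the Zariski closure of the set of points of $\C^c\times\cX$ that have a partner, or are critical for $\Phi$, or satisfy $t\,h(X)=0$. It is a proper subset by Proposition~\ref{prop:unique}, and it is invariant under equivalence and scaling.

\begin{proofof}{Theorem~\ref{thm:main}(i)}
Let $\mathcal E$ be the set of models in $\cP_c$ that are not separated, or have coordinates in $\cZ$, or have two communities of equal size. By Lemma~\ref{lem:generic}, $\dim\mathcal E\leq D-2$. Let $\pi\notin\mathcal E$. By Lemma~\ref{lem:coord} and the absence of partners, every separated model with the same image as $\pi$ is isomorphic to $\pi$. In particular, the restriction of $\Psi$ to $\cP_c\setminus\mathcal E$ has finite fibres.

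The map $(z,X)\mapsto(t\vartheta,2t\Gamma(z,X))$ is a local diffeomorphism at the coordinates of $\pi$. Models near $\pi$ have nearby coordinates, and they depend smoothly on those coordinates. Hence \eqref{eq:lip} holds whenever $\delta(\pi,\pi')$ is small enough.

To handle the other $\pi'$, let $Y_0$ be the closure of $\Psi(\mathcal E)$ and put $Y=\Psi(\cP_c)\setminus Y_0$. Each point of $Y$ has exactly one preimage with $s_1>\dots>s_c$. This defines a semialgebraic map $Y\to\cP_c$. By (F1), it is continuous outside a set $Y_1$ of dimension at most $D-2$, and the set $\mathcal E\cup\Psi^{-1}(Y_0\cup Y_1)$ has dimension at most $D-2$.

Let $\pi$ lie outside this last set. Then $\Psi(\pi')\to\Psi(\pi)$ implies $\delta(\pi,\pi')\to0$. So \eqref{eq:lip} holds whenever $\|\Psi(\pi')-\Psi(\pi)\|$ is small enough. Since $\delta$ is bounded, it holds for all $\pi'$ after increasing $K$.
\end{proofof}

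On the set where $t\,h(X)\neq0$, define
\[
\tilde\Psi(z,X)=\big(t\vartheta/h(X),\ 2t\,\Gamma(z,X)\big)\in\C^D .
\]
This map is invariant under equivalence and scaling, and it agrees with $\Psi$ on separated models. Suppose that $\tilde\Psi(z,X)=\tilde\Psi(z',X')$ with $(z,X)\notin\cZ$. Scale the second point so that $h(X')=h(X)$. Then $z'=z$ and $\Gamma(z,X')=\Gamma(z,X)$, so $X'$ is equivalent to $X$. Thus, outside $\cZ$, the fibres of $\tilde\Psi$ are exactly the orbits of the two symmetries.

\begin{proofof}{Theorem~\ref{thm:main}(ii)}
With $u=X^{-1}e_1$, set
\[
\tau(z,X)=h(X)^{-|V_0|}\sum_{k:E_0\to[c]}\ \prod_{e\in E_0}t\vartheta_{k(e)}\ \prod_{v\in V_0}u^T\Big(\prod_{e\ni v}T_{k(e)}\Big)u .
\]
For a separated model, $u$ represents the function $1$ and $T_k$ represents multiplication by $r_k$. Expanding each edge by \eqref{eq:F} shows that $\tau=\dens(G_0,\pi)$. Each edge contributes one factor $t$ and two factors $T_{k(e)}$, and each vertex contributes $h^{-1}$ and two factors $u$. So $\tau$ is invariant under both symmetries.

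By (F3), applied on the complement of $\cZ$, we have $\tau=(P/Q)\circ\tilde\Psi$ with $Q\circ\tilde\Psi\not\equiv0$. Lemma~\ref{lem:generic}, applied to $\cZ\cup\{Q\circ\tilde\Psi=0\}$, shows that this formula is valid for generic $\pi$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:coupling}}
(i) The domain of $\tilde\Psi$ is irreducible of dimension $D$, and its general fibre has dimension one. The Zariski closure of its image is therefore an irreducible hypersurface $\{R=0\}$, with $R$ an irreducible polynomial. Separated models are dense in $\cP_c$, so $R$ vanishes on $\Psi(\cP_c)$. If $Q$ is not a multiple of $R$, then $Q\circ\tilde\Psi\not\equiv0$. By Lemma~\ref{lem:generic}, $Q(\Psi(\pi))\neq0$ for generic $\pi$.

(ii) Consider the $2^{(c-1)(c-2)/2}$ sign patterns $E$ whose diagonal and first row equal $+1$. They form a group in which only the all-ones pattern is trivial. Choose a real symmetric $X_1$ close to $2I$, with no zero entry, such that every $E\circ X_1$ lies in $\cX$. These matrices are pairwise inequivalent, have eigenvalues close to $2$, and satisfy $h<1$.

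At each point $(0,E\circ X_1)$, the map $\Phi$ is a real local diffeomorphism with value $(0,X_1^{\circ2})$. So every real $(z,C)$ close enough to $(0,X_1^{\circ2})$ has a real preimage near each of these points, and the preimages are pairwise inequivalent. Restrict to the non-empty open set where $t>0$ and $1>\vartheta_2>\dots>\vartheta_c>0$. Lemma~\ref{lem:coord} turns the preimages into non-isomorphic pairs with $(\bth,\Sigma)=(t\vartheta,2tC)$ and $\sum_as_a<1$.

In these pairs the values of $r_1$ are close to $2$. The values of $r_k$ are bounded, being the eigenvalues of $T_k$. By \eqref{eq:F}, $0<F_{ab}<1$ when $z$ is small. Adding a community of isolated vertices, of size $1-\sum_as_a$, changes neither the non-zero eigenvalues nor $\Sigma$. Finally, the points $(t\vartheta,2tC)$ obtained in this way form an open set.
\end{proofof}

%__________________________________________________________
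\section{Explicit computations}\label{app:constq}
%__________________________________________________________
In this appendix $\omega=0$ and $C=\Sigma/2$. From \eqref{eq:Sigma} and the identity $\sum_jr_j(a)r_j(b)=\mathbf 1_{a=b}/s_a$ we get
\begin{equation}\label{eq:rows}
C_{ij}=\ip{r_ir_j}{L(r_ir_j)},\qquad \sum_jC_{ij}=\sum_as_a\,r_i(a)^2F_{aa}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:constq}}
\noindent\textbf{Step 1: the covariances.}
Put $\gamma(a)=s_a(p_a-q)$, so that $Lg=\gamma g+q\ip g1$. The eigenvalue equation reads $\theta_ir_i=\gamma r_i+qu_i$. Multiply it by $r_j$, and subtract the same identity with $i$ and $j$ exchanged. This gives
\[
(\theta_i-\theta_j)\,r_ir_j=q\,(u_ir_j-u_jr_i),
\]
and \eqref{eq:offdiag} follows from \eqref{eq:rows}. In the notation of Alg.~\ref{alg:inv}, it says that $b_{ij}=y_i+y_j$, where $y_i=q^2u_i^2/\theta_i$.

\medskip\noindent\textbf{Step 2: the case $c\geq3$.}
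The $b_{ij}$ determine the $y_i$. Since $\sum_iu_i^2=\ip11=1$, they also determine $q^2=\sum_i\theta_iy_i$. If $q=0$, the $r_i$ are normalized indicators of the communities. After relabelling, $p_i=C_{ii}$ and $s_i=\theta_i/p_i$.

Let $q>0$, and choose the signs of the $r_i$ so that $u_i\geq0$. Then $u$ is known. In the basis $(r_i)$, multiplication by $\gamma$ has the known matrix $\diag(\bth)-q\,uu^T$. An eigenspace of this matrix consists of the functions supported on a level set of $\gamma$. The squared norm of the projection of $u$ on it is the total size $\sigma$ of the communities in that level set. This gives $s_a$ when the eigenvalue $\gamma(a)$ is simple.

The functions of mean zero in such an eigenspace are eigenfunctions of $L$, all with the same eigenvalue. Since $L$ has simple spectrum, a level set contains at most two communities. If it contains $a$ and $b$, then $\gamma(a)=\theta_i\neq0$ for some $i$, and $r_i$ is supported on $\{a,b\}$ with $s_ar_i(a)^2=s_b/\sigma$ and $s_br_i(b)^2=s_a/\sigma$. Hence
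\begin{equation}\label{eq:double}
\frac{\Sigma_{ii}}2=q+\theta_i\ip{r_i^2}{r_i^2}=q+\theta_i\Big(\frac{\sigma}{s_as_b}-\frac3\sigma\Big),\qquad\sigma=s_a+s_b .
\end{equation}
This determines $s_as_b$, and with it $\{s_a,s_b\}$. In all cases $p_a=q+\gamma(a)/s_a$.

\medskip\noindent\textbf{Step 3: the case $c=2$.}
The trace and determinant of $L$ are
\begin{equation}\label{eq:trdet}
\theta_1+\theta_2=s_1p_1+s_2p_2,\qquad\theta_1\theta_2=s_1s_2(p_1p_2-q^2).
\end{equation}
Let $m_i=C_{i1}+C_{i2}$. By \eqref{eq:rows} and \eqref{eq:F},
\[
m_1+m_2=p_1+p_2,\qquad \theta_2m_1+\theta_1m_2=\sum_ap_a(\theta_1+\theta_2-s_ap_a)=p_1p_2 .
\]
So $\{p_1,p_2\}$ is known. If $p_1\neq p_2$, then \eqref{eq:trdet} gives $\bs$ and then $q$. If $p_1=p_2=p$, then $p^2\neq q^2$ by \eqref{eq:trdet}, and
\[
\theta_2u_1^2+\theta_1u_2^2=\theta_1+\theta_2-\ip1{L1}=2s_1s_2(p-q)=\frac{2\theta_1\theta_2}{p+q}.
\]
Thus $b_{12}=2q^2/(p+q)$, which is strictly increasing in $q$. This gives $q$, and \eqref{eq:trdet} gives $s_1s_2$. \hfill$\square$

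\subsection{Proof of Theorem~\ref{thm:curve}}
We begin with $c=3$ and work in units of $1/20$. Let $\bs$ be a positive probability vector with
\begin{equation}\label{eq:cubic}
9(1-2s_1)(1-2s_2)(1-2s_3)=8s_1s_2s_3 .
\end{equation}
Set $F_{ab}=19-\ell_{ab}$, where $\ell_{aa}=0$ and $\ell_{ab}=9(1-2s_e)/(2s_as_b)$ for $\{a,b,e\}=[3]$. Both models in \eqref{eq:twins} have this form. The gradient of $\sum_a\log((1-2s_a)/s_a)$ at $(\frac3{10},\frac3{10},\frac25)$ is not proportional to $(1,1,1)$. So \eqref{eq:cubic} defines a smooth curve near that point, along which $0<F_{ab}<20$. On a short enough arc of it with $s_1<s_2$, the models are pairwise non-isomorphic.

The matrix $\ell\,\diag(\bs)$ has row sums $9$ and trace $0$. By \eqref{eq:cubic}, its determinant is $2\ell_{12}\ell_{13}\ell_{23}s_1s_2s_3=162$. Its eigenvalues are therefore $9,-6,-3$. It follows that $r_1=1$ and $\bth=(10,6,3)$, and so $C_{1j}=\theta_j$.

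By \eqref{eq:F}, the condition $F_{aa}=19$ reads $6r_2^2+3r_3^2=9$. Put $\alpha=\ip{r_2^2}{r_3}$ and $\beta=\ip{r_3^2}{r_2}$. Pairing the condition with $r_2$ and with $r_3$ gives
\[
r_2^2=1-\tfrac\beta2\,r_2+\alpha r_3,\qquad r_3^2=1+\beta r_2-2\alpha r_3,\qquad r_2r_3=\alpha r_2+\beta r_3 .
\]
The identity $\ip{r_2^2}{r_3^2}=\ip{r_2r_3}{r_2r_3}$ becomes $3\alpha^2+\frac32\beta^2=1$. Hence $C_{23}=6\alpha^2+3\beta^2=2$. By \eqref{eq:rows}, each row of $C$ sums to $19$. This proves \eqref{eq:twinmoments} for every member of the family.

For $c>3$, halve the three sizes and add $c-3$ communities of total size $\frac12$, each with no edges to any other community. Give them fixed sizes and fixed positive densities for which all the eigenvalues are distinct. The first three eigenvalues are halved, their covariances are unchanged, and the new entries of $(\bth,\Sigma)$ do not depend on the point of the curve. \hfill$\square$

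%__________________________________________________________
\section{Sample moments}\label{app:est}
%__________________________________________________________
\subsection{Proof of Proposition~\ref{prop:moments}}
Put $d=n\omega_n$, so that $n\leq d^3$. Let $a(x)$ be the community of vertex $x$. Let $P$ be the $n\times n$ matrix with entries $\omega_nF_{a(x)a(y)}$, diagonal included. Because $L$ has simple spectrum, the non-zero eigenvalues of $P$ are $d(\theta_i+\cO(1/n))$, with unit eigenvectors
\[
w_i(x)=n^{-1/2}\big(r_i(a(x))+\cO(1/n)\big).
\]
Since $\|P-\E A\|\leq1$, (F4) shows that the event $\mathcal A=\{\|A-P\|\leq K\sqrt d\}$ has probability at least $1-n^{-5}$. Weyl's inequality and the bound $|\lambda_i|\leq n$ give $\E|\lambda_i/d-\theta_i|\leq Kd^{-1/2}$. This settles the first component of $\hat\psi$.

\medskip\noindent\textbf{Step 1: linearization.}
Fix $i$, write $w=w_i$, and set $R_i=\lambda_i(A)-w^TAw$. We show that
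\begin{equation}\label{eq:varR}
\Var R_i\leq K\omega_n/d .
\end{equation}
Work on $\mathcal A$. By Davis--Kahan, $\lambda_i(A)$ has a unit eigenvector $v$ with $\|v-w\|_2\leq Kd^{-1/2}$. Consequently $\|v\|_4^4\leq K(n^{-1}+d^{-2})$.

Let $A'$ be obtained from $A$ by flipping the pair $e=\{x,y\}$. The Rayleigh quotient $\varrho=v^TA'v$ equals $\lambda_i(A)\pm2v_xv_y$, with the plus sign when an edge is added. It satisfies
\[
\|(A'-\varrho)v\|_2^2\leq\|(A'-\lambda_i(A))v\|_2^2=v_x^2+v_y^2=:m\leq1 .
\]
Let $\mu_k$ be the eigenvalues of $A'$, and let $\alpha_k$ be the coefficients of $v$ in an orthonormal eigenbasis. Let $*$ be the index with $\mu_*=\lambda_i(A')$. By Weyl's inequality, $|\mu_k-\varrho|\geq gd$ for all $k\neq*$, where $g>0$ is a constant. Hence $1-\alpha_*^2\leq m/(gd)^2\leq\frac12$ for large $n$. Since $\sum_k\alpha_k^2(\mu_k-\varrho)=0$, we obtain the Kato--Temple type bound
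\[
\alpha_*^2\,|\mu_*-\varrho|\leq\sum_{k\neq*}\alpha_k^2\,|\mu_k-\varrho|\leq\frac m{gd}.
\]
Thus $\nabla_eR_i=2(v_xv_y-w_xw_y)+\cO(m/d)$. Summing over pairs,
\[
\sum_e(\nabla_eR_i)^2\leq K\|vv^T-ww^T\|_F^2+\frac{Kn\|v\|_4^4}{d^2}\leq K\Big(\frac1d+\frac n{d^4}\Big)\leq\frac Kd .
\]
Outside $\mathcal A$ the sum is $\cO(n^4)$, which contributes $\cO(1/n)$ to its expectation. Now (F5) gives \eqref{eq:varR}.

\medskip\noindent\textbf{Step 2: the sample covariance.}
Write $\omega_n^{-1/2}(\lambda_i-\E\lambda_i)=Y_i+Z_i$, where
\[
Y_i=2\omega_n^{-1/2}\sum_{x<y}w_i(x)w_i(y)(A_{xy}-\E A_{xy}).
\]
By \eqref{eq:varR}, $\Var Z_i\leq K/d$. By independence of the edges, $\Cov(Y_i,Y_j)$ equals \eqref{eq:Sigma} with $\omega_n$ in place of $\omega$, up to $\cO(1/n)$. Also
\[
\E Y_i^4\leq3(\E Y_i^2)^2+\frac{K}{n^2\omega_n}\leq K .
\]
The sample covariance of $N$ copies of $(Y_i,Y_j)$ is therefore unbiased with variance $\cO(1/N)$. Each sample covariance involving some $Z_i$ has expected absolute value $\cO(d^{-1/2})$, by Cauchy--Schwarz. Both claims follow by bilinearity. \hfill$\square$

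\subsection{Proof of Theorem~\ref{thm:est}}
Let $\pi$ satisfy \eqref{eq:lip}. By \eqref{eq:Sigma}, $\Psi_{\omega_n}=\Psi_\omega-(\omega_n-\omega)(0,\Xi)$, where
\[
\Xi_{ij}=2\sum_{a,b}s_as_b\,r_i(a)r_j(a)r_i(b)r_j(b)F_{ab}^2 .
\]
By Cauchy--Schwarz, $|\Xi_{ij}|\leq2$ on $\cP_c$. The map $\Xi$ is also invariant under relabelling and smooth near $\pi$. Hence $\|\Xi(\pi')-\Xi(\pi)\|\leq K\delta(\pi,\pi')$ for all $\pi'$. Since $\omega_n\to\omega$, inequality \eqref{eq:lip} holds for $\Psi_{\omega_n}$, with twice the constant, for all large $n$. By the definition of $\hat\pi$,
\[
\delta(\hat\pi,\pi)\leq K\|\Psi_{\omega_n}(\hat\pi)-\Psi_{\omega_n}(\pi)\|\leq K\Big(2\|\hat\psi-\Psi_{\omega_n}(\pi)\|+\frac1n\Big).
\]
Taking expectations and applying Proposition~\ref{prop:moments} completes the proof. \hfill$\square$

\end{document}
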